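\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\Fca}{\mathcal F}
\newcommand{\Hca}{\mathcal H}
\newcommand{\Rca}{\mathcal R}
\newcommand{\Sca}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ens}[1]{\left\{#1\right\}}
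\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title[The H\"olderian invariance principle for $U$-statistics]{Necessary and sufficient conditions for the H\"olderian invariance principle for square integrable $U$-statistics of i.i.d. data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We characterize the square integrable symmetric kernels, of any order and any degree of degeneracy, whose $U$-statistics of i.i.d. data satisfy the invariance principle in a H\"older space with a modulus of Ra\v{c}kauskas--Suquet type. For a degenerate kernel $h$ of order $r$ and the modulus $t^\alpha$, $0<\alpha<1/2$, the condition is that $\E[h^2\mid X_1,\dots,X_k]^{1/2}$ has tail $o(t^{-2k/(k-2\alpha)})$ for each $1\leq k\leq r$. For the moduli $t^{1/2}(\ln(c/t))^\beta$, $\beta>1/2$, there is one more condition, which bears on the maxima of a Gaussian chaos of order $r-1$. It follows that all bounded degenerate kernels of order $r$ satisfy the invariance principle for such a modulus if and only if $\beta>(r-1)/2$. The main tool is an inequality comparing maxima of degenerate $U$-statistics with maxima of Gaussian chaoses.
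\end{abstract}
\maketitle

\section{Invariance principle in H\"older spaces for $U$-statistics}

\subsection{Goal of the paper}

Let $(X_i)_{i\geq1}$ be independent random variables with common law $\mu$ on a measurable space $(S,\Sca)$. By a \emph{kernel of order $r$} we mean a symmetric measurable function $h\colon S^r\to\R$. Its $U$-statistic is
\[
U_n=U_n(h):=\sum_{i\in I_n^r}h(X_{i_1},\dots,X_{i_r}),\qquad I_n^r:=\ens{i\in\mathbb Z^r:1\leq i_1<\dots<i_r\leq n}.
\]
An integrable kernel is \emph{degenerate} if its integral in one variable vanishes almost everywhere. For a degenerate $h\in L^2(\mu^r)$, let $\sigma_n$ be the function on $[0,1]$ which is affine between consecutive points $k/n$ and satisfies
\begin{equation}\label{eq:sigma}
\sigma_n(k/n)=n^{-r/2}U_k,\qquad 0\leq k\leq n.
\end{equation}

Let $W$ be a Gaussian measure on $S\times[0,1]$ with control measure $\mu\otimes\mathrm{Leb}$, independent of the data. For a kernel $f\in L^2(\mu^s)$, we write $J_s(f)(t)$ for the multiple Wiener--It\^o integral of $f(x_1,\dots,x_s)\prod_l\ind_{[0,t]}(u_l)$, and $J_s(f):=J_s(f)(1)$. Thus $\E J_s(f)^2=s!\norm f_2^2$. Mandelbaum and Taqqu \cite{MT} showed that the finite dimensional distributions of $\sigma_n$ converge to those of $Z_h(t):=J_r(h)(t)/r!$.

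We want to know exactly when this convergence holds in a H\"older topology. Such topologies make weighted increments continuous functionals, which is the reason for their use in the detection of short epidemic changes \cite{RS1,RW}. For a modulus $\rho$, put
\[
\omega_\rho(x,\delta):=\sup_{0<t-u\leq\delta}\frac{\abs{x(t)-x(u)}}{\rho(t-u)}.
\]
Let $\Hca_\rho^o$ be the separable Banach space of functions $x\colon[0,1]\to\R$ with $\omega_\rho(x,\delta)\to0$ as $\delta\to0$, normed by $\abs{x(0)}+\omega_\rho(x,1)$. We set
\[
\theta_k(t):=t^{k/2}\rho(1/t),\qquad\theta:=\theta_1,\qquad t\geq1.
\]

\begin{Definition}\label{def:R}
The class $\Rca$ consists of the continuous non-decreasing functions $\rho$ on $[0,1]$ which are positive on $(0,1]$, are regularly varying at $0$ with an index $\alpha\in(0,1/2]$, and are such that, for some $\beta_0>1/2$, the function $\theta(t)/(\ln t)^{\beta_0}$ is non-decreasing for large $t$.
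\end{Definition}

Up to smoothness requirements, this is the class of Ra\v{c}kauskas and Suquet \cite{RS2}. It contains $t^\alpha$ for $0<\alpha<1/2$, and
\[
\rho_\beta(t):=t^{1/2}(\ln(c/t))^\beta,\qquad\beta>1/2,\quad c\geq e^{2\beta}.
\]

For $r=1$, the question goes back to Lamperti \cite{La} and was settled in \cite{RS1,RS2}: convergence holds if and only if $n\PP\ens{\abs{h(X_1)}>\eps\theta(n)}\to0$ for every $\eps>0$. For $r\geq2$, Giraudo \cite{G1} derived sufficient conditions from an exponential inequality. For $\rho_\beta$ they require $\beta>r/2$ and $\E\exp(A\abs h^{1/(\beta-r/2)})<\infty$ for all $A>0$. For $t^\alpha$, he later weakened his condition to
\begin{equation}\label{eq:old}
\lim_{t\to\infty}t^{1/(1/2-\alpha)}\,\PP\ens{\abs{h(X_1,\dots,X_r)}>t}=0,
\end{equation}
see \cite[Theorem 2.3]{G2}. Sufficient conditions are also available for two-sample processes \cite{RW} and for mixing data \cite{G3}.

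The kernels which satisfy the central limit theorem with normalization $n^{r/2}$ \cite{GZ}, the symmetrized strong law \cite{LZ} and the bounded law of the iterated logarithm \cite{AL} have been characterized. We are not aware of such a result for the H\"olderian invariance principle in any order $r\geq2$. We give one for all square integrable kernels and all $\rho\in\Rca$.

\subsection{Statement for degenerate $U$-statistics}

To a degenerate kernel $h\in L^2(\mu^r)$ we attach the functions
\[
H_k(x_1,\dots,x_k):=\pr{\int h(x_1,\dots,x_k,y)^2\,d\mu^{r-k}(y)}^{1/2},\qquad1\leq k\leq r,
\]
seen as random variables on $(S^k,\mu^k)$. In particular $H_r=\abs h$. We also introduce a jointly measurable version of the Gaussian chaos process
\[
G(x):=J_{r-1}(h(x,\cdot)),\quad x\in S,\qquad\text{and}\qquad\gamma_n:=\E\max_{j\leq n}\abs{G(X_j)}.
\]
For $r=1$, we understand that $G=h$.

\begin{Theorem}\label{thm:main}
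Let $r\geq1$, let $h\in L^2(\mu^r)$ be a degenerate kernel and let $\rho\in\Rca$. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] $\sigma_n\to Z_h$ in distribution in $\Hca_\rho^o$.
\item[(ii)] $\max_{1\leq k\leq n}\abs{\sigma_n(k/n)-\sigma_n((k-1)/n)}/\rho(1/n)\to0$ in probability.
\item[(iii)] For each $k\in\ens{1,\dots,r}$,
\begin{equation}\tag{T$_k$}\label{eq:T}
\forall\eps>0,\qquad\lim_{n\to\infty}n^k\,\PP\ens{H_k>\eps n^{k/2}\rho(1/n)}=0,
\end{equation}
and moreover
\begin{equation}\tag{G}\label{eq:G}
\lim_{n\to\infty}\frac{\gamma_n}{n^{1/2}\rho(1/n)}=0.
\end{equation}
\end{enumerate}
If the index of $\rho$ is smaller than $1/2$, or if $r=1$, then \eqref{eq:G} follows from $(\mathrm T_1)$.
\end{Theorem}

For $\rho(t)=t^\alpha$, the theorem takes the following form.

\begin{Corollary}\label{cor:power}
Let $h\in L^2(\mu^r)$ be a degenerate kernel and let $\rho(t)=t^\alpha$ with $0<\alpha<1/2$. Then $\sigma_n\to Z_h$ in distribution in $\Hca_\rho^o$ if and only if
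\[
\lim_{t\to\infty}t^{p_k}\,\PP\ens{H_k>t}=0\quad\text{for }k=1,\dots,r,\qquad\text{where }p_k:=\frac{2k}{k-2\alpha}.
\]
\end{Corollary}

\begin{Remark}
For the process \eqref{eq:sigma}, the assumptions on $h$ lose no generality. By \cite{GZ}, a kernel for which $n^{-r/2}U_n$ is bounded in probability is square integrable and degenerate.
\end{Remark}

\begin{Remark}
Condition \eqref{eq:old} imposes on $h$ the exponent $p_1$, which tends to infinity as $\alpha\to1/2$. This exponent is in fact needed only for $H_1$. For $r\geq2$, the exponent $p_r$ required of $h$ itself stays below $2r/(r-1)$.
\end{Remark}

\begin{Remark}
None of the $r$ conditions in Corollary~\ref{cor:power} can be dropped. Fix $k$, take the uniform law on $S=[0,1)\times\ens{-1,1}$, write $x_i=(u_i,\zeta_i)$ and let
\[
h(x_1,\dots,x_r)=\zeta_1\cdots\zeta_r\Big(\sum_{\abs I=k}\Big(\sum_{i\in I}u_i\bmod1\Big)^{-2/p_k}\Big)^{1/2}.
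\]
Then $H_l$ is constant for $l<k$ and has a tail of exact order $t^{-p_k}$ for $l\geq k$. As $p_1>\dots>p_r>2$, the $k$-th condition is the only one which fails.
\end{Remark}

\begin{Remark}
For $r=2$ the process $G$ is Gaussian. By Talagrand's theorem \cite{Ta}, $\gamma_n$ is then comparable to the expected majorizing measure functional of the set $\ens{0,h(X_1,\cdot),\dots,h(X_n,\cdot)}\subset L^2(\mu)$. So \eqref{eq:G} is a metric condition on the sections of the kernel.
\end{Remark}

\subsection{Statement for general $U$-statistics}

Now let $h\in L^2(\mu^r)$ be any kernel which is not almost everywhere constant. Its Hoeffding projections
\[
h_l(x_1,\dots,x_l):=\int h\,d\pr{(\delta_{x_1}-\mu)\otimes\dots\otimes(\delta_{x_l}-\mu)\otimes\mu^{r-l}},\qquad1\leq l\leq r,
\]
are degenerate kernels. The \emph{rank} of $h$ is the least $d$ with $h_d\neq0$. We extend \eqref{eq:sigma} by setting
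\[
\sigma_n(k/n):=n^{-(r-d/2)}(U_k-\E U_k),\qquad Z_h(t):=\frac{t^{r-d}}{(r-d)!}Z_{h_d}(t).
\]

\begin{Theorem}\label{thm:general}
Let $h\in L^2(\mu^r)$ be a kernel of rank $d\in\ens{1,\dots,r}$ and let $\rho\in\Rca$. With these definitions, assertions \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main} are equivalent. They hold if and only if the degenerate kernel $h_d$, of order $d$, satisfies $(\mathrm T_1),\dots,(\mathrm T_d)$ and \eqref{eq:G}.
\end{Theorem}

When $d<r$, square integrability of $h$ is an assumption of the theorem; we do not claim that it is necessary.

\subsection{Application to moduli close to that of L\'evy}\label{subsec:app}

For a degenerate $h$, the limit $Z_h$ is a continuous martingale whose quadratic variation is almost surely Lipschitz. By L\'evy's modulus of continuity, its paths lie in $\Hca_{\rho_\beta}^o$ for every $\beta>1/2$, whatever the order. One might therefore expect bounded kernels to satisfy the invariance principle in all these spaces. The next result shows that this is false from order three on. It also identifies the best possible condition on the tail of the kernel.

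\begin{Theorem}\label{thm:log}
Let $d\geq2$ and $\beta>1/2$. Let $Y$ be a non-negative random variable with $0<\E Y^2<\infty$. The following assertions are equivalent.
\begin{enumerate}
\item[(a)] For every probability space $(S,\Sca,\mu)$ and every kernel $h$ of rank $d$ such that $\PP\ens{\abs h>t}\leq\PP\ens{Y>t}$ for all $t>0$, we have $\sigma_n\to Z_h$ in distribution in $\Hca_{\rho_\beta}^o$.
\item[(b)] $\beta>(d-1)/2$, and $\E\exp\pr{AY^{1/(\beta-(d-1)/2)}}<\infty$ for all $A>0$.
\end{enumerate}
If \textup{(b)} fails, then \textup{(a)} fails for a degenerate kernel of order $d$.
\end{Theorem}

Thus the number $r/2$ in the condition of \cite{G1} can be replaced by $(d-1)/2$, and by nothing smaller. Taking $Y=1$, we find a bounded degenerate kernel of each order $d\geq3$ for which convergence fails whenever $1/2<\beta\leq(d-1)/2$. Since bounded kernels satisfy every \eqref{eq:T}, condition \eqref{eq:G} cannot be removed from Theorem~\ref{thm:main}.

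For an individual kernel, on the other hand, exponential moments may be far from necessary.

\begin{Corollary}\label{cor:two}
Let $h$ be a degenerate kernel of order two such that $H_1$ is bounded, and let $\rho\in\Rca$. Then $\sigma_n\to Z_h$ in distribution in $\Hca_\rho^o$ if and only if $(\mathrm T_2)$ holds. If $\sup_{t>0}t^4\PP\ens{\abs h>t}<\infty$, this is the case for every $\rho\in\Rca$.
\end{Corollary}

Consider for example the Riesz energy of uniform points on the sphere $\mathbb S^m$, that is, $h(x,y)=\abs{x-y}^{-a}-\E\abs{X_1-X_2}^{-a}$ with $0<a<m/2$. By rotation invariance, $h$ is degenerate and $H_1$ is constant. Also $\PP\ens{\abs h>t}$ has exact order $t^{-m/a}$. Hence the invariance principle with exponent $\alpha\in(0,1/2)$ holds exactly when $\alpha<1-2a/m$, whereas \eqref{eq:old} requires $\alpha<1/2-a/m$. For $a\leq m/4$ it holds for all $\rho\in\Rca$.

\subsection{A Gaussian comparison inequality}

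To link the jumps in (ii) with \eqref{eq:G}, we compare the maximum of $n$ degenerate $U$-statistics with its Gaussian counterpart. Under the conditions \eqref{eq:T} alone, no logarithmic factor can be lost in this comparison.

Fix $n\geq s\geq1$. For $f\in L^2(\mu^s)$ and $0\leq k\leq s$, define
\begin{equation}\label{eq:bracket}
[f]_k(x_1,\dots,x_k):=\pr{n^{s-k}\int\abs{f(x_1,\dots,x_k,y)}^2\,d\mu^{s-k}(y)}^{1/2}.
\end{equation}
Note that $n^k\E[f]_k^2=[f]_0^2$. Let $W_1,W_2,\dots$ be independent isonormal processes on $L^2(\mu)$, independent of the data. For distinct indices $i=(i_1,\dots,i_s)$, let $f\mapsto W_i(f)$ be the linear isometry on $L^2(\mu^s)$ which maps $g_1\otimes\dots\otimes g_s$ to $\prod_lW_{i_l}(g_l)$. The Gaussian counterpart of $U_n(f)$ is $\Gamma_n(f):=\sum_{i\in I_n^s}W_i(f)$.

\begin{Proposition}\label{prop:comp}
Let $p\geq2$ and let $f_1,\dots,f_N\in L^2(\mu^s)$ be degenerate kernels. Put
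\[
A:=\max_{j\leq N}[f_j]_0,\qquad\eta:=\sum_{j=1}^N\sum_{k=1}^sn^k\,\E\min\ens{[f_j]_k^2,[f_j]_k^p}.
\]
There is a constant $C$, depending only on $s$ and $p$, such that for all $t\geq0$,
\begin{equation}\label{eq:comp}
\PP\ens{\max_{j\leq N}\abs{U_n(f_j)}>t+3}\leq\PP\ens{\max_{j\leq N}\abs{\Gamma_n(f_j)}>t}+C\pr{\eta+A^2\eta^{1/(8p)}}.
\end{equation}
The same inequality holds with $U_n$ and $\Gamma_n$ exchanged. Moreover,
\begin{equation}\label{eq:compE}
\E\max_{j\leq N}\abs{U_n(f_j)}\leq4+4\,\E\max_{j\leq N}\abs{\Gamma_n(f_j)}+C\pr{\eta+A^2\eta^{1/(8p)}}.
\end{equation}
\end{Proposition}

\begin{Remark}
The proof uses Lindeberg's replacement method for multilinear forms, as in \cite{MOO}, and bounds derivatives by weights of bounded total mass, as in \cite{CCK}. The closest result we know is due to Cai and Hu \cite{CH}. They treat order two, also by means of finite partitions and Rosenthal inequalities in Hilbert spaces. Their bound requires moments of all orders and contains powers of $\ln N$. We avoid such factors by giving each kernel its own truncation level.
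\end{Remark}

\section{Proofs}

We may assume that $\Sca$ is countably generated. We write $\Fca_k:=\sigma(X_1,\dots,X_k)$, and $\E_I$ denotes integration with respect to $\mu$ in the variables $x_i$, $i\in I$. A kernel of order $0$ is a constant $f$, and then $U_m(f)=\Gamma_m(f)=J_0(f)=f$ for all $m\geq0$. With this convention Proposition~\ref{prop:comp} is trivially true for $s=0$.

We will often use the hypercontractivity of Gaussian chaos \cite[Section 3.2]{dG}. If $P$ is a polynomial of degree at most $s$ in Gaussian variables, with coefficients in a normed space, or an $L^2$ limit of such polynomials, then
\begin{equation}\label{eq:hyper}
\pr{\E\norm P^q}^{1/q}\leq C_sq^{s/2}\,\E\norm P\quad(q\geq1),\qquad\PP\ens{\norm P\geq\tfrac12\E\norm P}\geq c_s>0.
\end{equation}
The second bound follows from the first by the Paley--Zygmund inequality.

\subsection{Proof of Proposition~\ref{prop:comp}}

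The plan is the following.
\begin{enumerate}
\item Each $f_j$ is truncated at a level $\delta_j$, with $\sum_j\delta_j^p\leq\eta$. A moment inequality disposes of the discarded parts.
\item We construct a test function whose Taylor remainder can be estimated at a different scale in each coordinate.
\item The variables $X_a$ are replaced one by one by the processes $W_a$.
\end{enumerate}
In this subsection, constants depend only on $s$ and on the exponents involved. We may assume that $\eta\leq1$ and that no $f_j$ is zero.

\subsubsection{A moment inequality}

The following Rosenthal inequality is known; see \cite{GLZ} and \cite[Corollary 1.8]{G2}. We recall the short argument. Definition \eqref{eq:bracket} is extended to functions with values in a separable Hilbert space $\mathbb H$.

\begin{Lemma}\label{lem:ros}
If $g\colon S^s\to\mathbb H$ is symmetric and degenerate, $q\geq2$ and $m\leq n$, then
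\begin{equation}\label{eq:ros}
\E\norm{U_m(g)}^q\leq C\sum_{k=0}^sn^k\,\E[g]_k^q.
\end{equation}
\end{Lemma}

\begin{proof}
We use induction on $s$, the case $s=0$ being trivial. Define a kernel of order $s-1$ with values in $L^2(\mu;\mathbb H)$ by $\tilde g(y):=\sqrt n\,g(\cdot,y)$. Then
\begin{equation}\label{eq:sections}
[\tilde g]_k=[g]_k,\qquad[g(x,\cdot)]_k=[g]_{k+1}(x,\cdot),\qquad0\leq k\leq s-1.
\end{equation}
The martingale $U_m(g)$ has differences $U_{j-1}(g(x,\cdot))|_{x=X_j}$, whose conditional second moments are $n^{-1}\norm{U_{j-1}(\tilde g)}^2$. The Burkholder--Rosenthal inequality in Hilbert space \cite{Pi} bounds $\E\norm{U_m(g)}^q$ by a constant times the $(q/2)$-th moment of the sum of these conditional moments plus the sum of the $q$-th moments of the differences. Hence
\[
\E\norm{U_m(g)}^q\leq C\max_{j<n}\E\norm{U_j(\tilde g)}^q+Cn\max_{j<n}\int\E\norm{U_j(g(x,\cdot))}^q\,d\mu(x).
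\]
The induction hypothesis and \eqref{eq:sections} give \eqref{eq:ros}.
\end{proof}

Let $\Pi g:=\sum_{I\subset\ens{1,\dots,s}}(-1)^{\abs I}\E_Ig$ be the orthogonal projection onto degenerate kernels. By Jensen's inequality, $[\E_Ig]_k^2\leq\E_{I\cap\ens{1,\dots,k}}[g]_k^2$. Therefore
\begin{equation}\label{eq:proj}
[\Pi g]_0\leq[g]_0,\qquad\norm{[\Pi g]_k}_q\leq2^s\norm{[g]_k}_q\quad(2\leq q\leq\infty).
\end{equation}

\subsubsection{Truncation}

Let $\eta_j$ be the $j$-th term of the outer sum defining $\eta$, and set
\[
\delta_j:=\min\{\eta_j^{1/p},A\},\qquad\Lambda_j(x):=\max_{\emptyset\neq I\subset\ens{1,\dots,s}}[f_j]_{\abs I}(x_I).
\]
For $0<\delta\leq1$ we have $y^2\ind\ens{y>\delta}\leq\delta^{2-p}\min\ens{y^2,y^p}$, so that
\begin{equation}\label{eq:var}
[f_j\ind\ens{\Lambda_j>\delta}]_0^2\leq\sum_{k=1}^s\binom skn^k\,\E\big([f_j]_k^2\ind\ens{[f_j]_k>\delta}\big)\leq2^s\delta^{2-p}\eta_j.
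\end{equation}
The left-hand side is also at most $A^2$. For $\delta=\delta_j$ it is therefore at most $2^s\delta_j^2$. Furthermore,
\begin{equation}\label{eq:cut}
[f_j\ind\ens{\Lambda_j\leq\delta}]_k\leq[f_j]_k\ind\ens{[f_j]_k\leq\delta},\qquad1\leq k\leq s.
\end{equation}

Write $f_j=f_j'+f_j''+f_j'''$, where
\[
f_j':=\Pi(f_j\ind\ens{\Lambda_j\leq\delta_j}),\quad f_j'':=\Pi(f_j\ind\ens{\delta_j<\Lambda_j\leq1}),\quad f_j''':=\Pi(f_j\ind\ens{\Lambda_j>1}).
\]
By \eqref{eq:ros} and \eqref{eq:proj}--\eqref{eq:cut},
\[
\E\abs{U_n(f_j'')}^p\leq C(\delta_j^p+\eta_j)\leq C\eta_j,\qquad\E U_n(f_j''')^2\leq C\eta_j.
\]
Since $\E\Gamma_n(f)^2\leq[f]_0^2$, \eqref{eq:hyper} gives the same bounds for $\Gamma_n$. Markov's inequality and summation over $j$ yield
\begin{equation}\label{eq:trunc}
\PP\ens{\max_j\abs{U_n(f_j-f_j')}>1}+\PP\ens{\max_j\abs{\Gamma_n(f_j-f_j')}>1}\leq C\eta.
\end{equation}
The remaining kernels satisfy
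\begin{equation}\label{eq:bounded}
[f_j']_0\leq A,\qquad\norm{[f_j']_k}_\infty\leq2^s\delta_j\quad(1\leq k\leq s).
\end{equation}

\subsubsection{A test function}

Put
\[
K:=8p,\qquad q:=2p+4,\qquad\lambda_j:=\delta_j^{1/8},
\]
so that $\sum_j\lambda_j^K\leq\eta\leq1$. Fix a smooth $\varphi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $z\in\R^N$, let
\[
F(z):=\varphi\Big(\sum_j\chi(z_j)\Big),\qquad\chi(u):=(\abs u-t-1)_+^K.
\]
Then $F$ is of class $C^3$ and
\begin{equation}\label{eq:sandwich}
\ind\ens{\norm z_\infty\leq t+1}\leq F(z)\leq\ind\ens{\norm z_\infty\leq t+2}.
\end{equation}

\begin{Lemma}\label{lem:taylor}
There are measurable functions $\pi_j\geq0$ on $\R^N$ with $\sum_j\pi_j\leq3^K$ such that, for all $z,v\in\R^N$,
\[
\abs{F(z+v)-F(z)-F'(z)v-\tfrac12F''(z)(v,v)}\leq C\sum_j\pi_j(z)\lambda_jv_j^2+C\sum_j\lambda_j^{-4q}\abs{v_j}^q.
\]
\end{Lemma}

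\begin{proof}
Fix $z$. Let $a_j:=((\abs{z_j}-t-1)_++\lambda_j)^K$ and $\pi_j(z):=a_j\ind\{\sum_ia_i\leq3^K\}$. Put $w_j:=\abs{v_j}/\lambda_j$.

Consider a point $y$ with $\abs{y_j-z_j}\leq\lambda_j$ for all $j$. By Minkowski's inequality,
\[
\Big(\sum_ja_j\Big)^{1/K}\leq\Big(\sum_j\chi(y_j)\Big)^{1/K}+2.
\]
So if $\sum_ja_j>3^K$, then $F$ vanishes near $y$. In any case $\abs{\chi^{(b)}(y_j)}\leq K^3a_j\lambda_j^{-b}$ for $b=1,2,3$. The chain rule and H\"older's inequality thus give
\begin{equation}\label{eq:deriv}
\abs{F^{(b)}(y)(v,\dots,v)}\leq C\sum_j\pi_j(z)w_j^b,\qquad b=1,2,3.
\end{equation}

If $\max_jw_j\leq1$, then \eqref{eq:deriv} applies on the segment from $z$ to $z+v$, and the remainder is at most $C\sum_j\pi_j(z)w_j^3$. Distinguishing the cases $\abs{v_j}\leq\lambda_j^4$ and $\abs{v_j}>\lambda_j^4$, we see that $w_j^3\leq\lambda_jv_j^2+\lambda_j^{-4q}\abs{v_j}^q$, which gives the claim.

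If $\max_jw_j>1$, we use $0\leq F\leq1$ and \eqref{eq:deriv} at $y=z$. The remainder is then at most $C\max_jw_j^2\leq C\sum_j\lambda_j^{-4q}\abs{v_j}^q$.
\end{proof}

\subsubsection{The replacement}

We now deduce from \eqref{eq:bounded} that
\begin{equation}\label{eq:lind}
\abs{\E F\big((U_n(f_j'))_j\big)-\E F\big((\Gamma_n(f_j'))_j\big)}\leq CA^2\eta^{1/K}.
\end{equation}
Take finite $\sigma$-algebras $\Sca_l$ increasing to $\Sca$. The conditional expectations of $f_j'$ given $\Sca_l^{\otimes s}$ are degenerate kernels, satisfy \eqref{eq:bounded} by Jensen's inequality, and converge to $f_j'$ in $L^2$. As $F$ is bounded and continuous, we may assume that $S$ is finite.

Each $W_i$ is then a random signed measure on $S$. Call \emph{mixed sum} with kernel $g$, of order $s'\leq s$, an expression
\[
T(g)=\sum_{i_1<\dots<i_{s'}}\int g\,d(\nu_{i_1}\otimes\dots\otimes\nu_{i_{s'}}),
\]
where the indices run over a subset of $\ens{1,\dots,n}$ and each $\nu_i$ is either $\delta_{X_i}$ or $W_i$.

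Mixed sums also satisfy \eqref{eq:ros}. Indeed, suppose that $m$ indices are of the first type and $m'$ of the second. Given the $X_i$, terms involving different sets of Gaussian indices are orthogonal. Hence the conditional second moment of $\norm{T(g)}$ is distributed as
\[
\sum_{l=0}^{s'}\binom{m'}{s'-l}n^{-(s'-l)}\norm{U_m(g_l)}^2\leq\sum_{l=0}^{s'}\norm{U_m(g_l)}^2,
\]
where $g_l(x):=n^{(s'-l)/2}g(x,\cdot)\in L^2(\mu^{s'-l};\mathbb H)$ for $x\in S^l$. Since $[g_l]_k=[g]_k$ for $k\leq l$, it remains to apply \eqref{eq:hyper} conditionally and then Lemma~\ref{lem:ros}.

For $0\leq a\leq n$, let $T^a\in\R^N$ be the vector of mixed sums with kernels $f_j'$ in which $\nu_i=\delta_{X_i}$ for $i\leq a$ and $\nu_i=W_i$ for $a<i\leq n$. The two vectors in \eqref{eq:lind} are $T^n$ and $T^0$. Fix $a\geq1$. Then
\[
T_j^a=V_j+\Delta_j(X_a),\qquad T_j^{a-1}=V_j+W_a(\Delta_j),
\]
where $V_j$ and $\Delta_j(x)$ are the mixed sums over $\ens{1,\dots,n}\setminus\ens a$ with kernels $f_j'$ and $f_j'(x,\cdot)$.

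The pair $(V,\Delta)$ is independent of $(X_a,W_a)$, and $\int\Delta_j\,d\mu=0$. Given $(V,\Delta)$, the vectors $(\Delta_j(X_a))_j$ and $(W_a(\Delta_j))_j$ are therefore centered and have the same covariance matrix. The conditional $q$-th moment of $\abs{W_a(\Delta_j)}$ is $C\norm{\Delta_j}_{L^2(\mu)}^q\leq C\norm{\Delta_j}_{L^q(\mu)}^q$. By Lemma~\ref{lem:taylor},
\begin{equation}\label{eq:onestep}
\abs{\E F(T^a)-\E F(T^{a-1})}\leq C\,\E\max_j\lambda_j\norm{\Delta_j}_{L^2(\mu)}^2+C\sum_j\lambda_j^{-4q}\,\E\norm{\Delta_j}_{L^q(\mu)}^q.
\end{equation}
We apply \eqref{eq:ros} to the mixed sums $\Delta_j(x)\in\R$ and $\sqrt n\,\Delta_j\in L^2(\mu)$. By \eqref{eq:sections}, \eqref{eq:bounded} and $\delta_j\leq A$,
\begin{align*}
n\,\E\norm{\Delta_j}_{L^q(\mu)}^q&\leq C\sum_{k=1}^sn^k\,\E[f_j']_k^q\leq C\delta_j^{q-2}A^2,\\
\E\pr{n\norm{\Delta_j}_{L^2(\mu)}^2}^K&\leq C\sum_{k=0}^{s-1}n^k\,\E[f_j']_k^{2K}\leq CA^{2K}.
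\end{align*}
Bound the maximum in \eqref{eq:onestep} by the $\ell^K$ norm, and note that $\lambda_j^K=\lambda_j^{-4q}\delta_j^{q-2}=\delta_j^p$. The right-hand side of \eqref{eq:onestep} is then at most $Cn^{-1}A^2(\eta^{1/K}+\eta)$. Summing over $a$ proves \eqref{eq:lind}.

Inequality \eqref{eq:comp} and its reverse follow from \eqref{eq:trunc}, \eqref{eq:sandwich} and \eqref{eq:lind}. Finally, for $u\geq1$, apply \eqref{eq:comp} with $t=1$ to the kernels $f_j/u$. Their parameters are at most $A/u$ and $\eta/u^2$, so
\[
\PP\ens{\max_j\abs{U_n(f_j)}>4u}\leq\PP\ens{\max_j\abs{\Gamma_n(f_j)}>u}+Cu^{-2}\pr{\eta+A^2\eta^{1/K}}.
\]
Integration over $u\geq1$ gives \eqref{eq:compE}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The increments of $U_n$ are values, at fresh sample points, of a function-valued $U$-statistic of order $s:=r-1$. The proof exploits this in three stages.
\begin{enumerate}
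\item If the jumps are negligible, then so are the hyperplane sums of the decoupled array of the $h^2$. This gives the conditions \eqref{eq:T}.
\item Under these conditions, Proposition~\ref{prop:comp} turns negligibility of the jumps into \eqref{eq:G}. Conversely, it turns \eqref{eq:G} into bounds on the conditional tails of all the increments.
\item These bounds imply tightness by martingale inequalities.
\end{enumerate}
From now on, constants depend only on $r$ and $\rho$ unless stated otherwise.

\subsubsection{Preliminaries}

For fixed $n$, set
\[
D_k(x):=n^{-s/2}U_k(h(x,\cdot)),\qquad\xi_k:=D_{k-1}(X_k)=n^{-s/2}(U_k-U_{k-1}).
\]
The $\xi_k$ are martingale differences, $\sigma_n(k/n)=n^{-1/2}(\xi_1+\dots+\xi_k)$, and
\[
\PP\ens{\abs{\xi_k}>y\mid\Fca_{k-1}}=\mu\ens{\abs{D_{k-1}}>y}.
\]
Assertion (ii) says that $\max_{k\leq n}\abs{\xi_k}/\theta(n)\to0$ in probability. We let $X'=(X_j')_{j\geq1}$ be a copy of the data independent of everything else, and $\E_W$ denotes expectation over the Gaussian variables only.

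By Potter's bounds \cite[Theorem 1.5.6]{BGT},
\begin{equation}\label{eq:potter}
c(v/u)^{\alpha/2}\leq\rho(v)/\rho(u)\leq C(v/u)^{3/4},\qquad0<u\leq v\leq1.
\end{equation}
A sequence $(\sigma_n)$ of random elements of $\Hca_\rho^o$ vanishing at $0$ is tight if and only if
\begin{equation}\label{eq:tight}
\forall\eps>0,\qquad\lim_{\delta\to0}\limsup_{n\to\infty}\PP\ens{\omega_\rho(\sigma_n,\delta)>\eps}=0;
\end{equation}
see \cite{Su,RS2}. In particular, (i) implies (ii).

If $x$ is affine between the points $k/n$ and $\delta\geq1/n$, then
\begin{equation}\label{eq:polygon}
\omega_\rho(x,\delta)\leq C\max_{0<b-a\leq\delta n}\frac{\abs{x(b/n)-x(a/n)}}{\rho((b-a)/n)},
\end{equation}
where $a,b\in\ens{0,\dots,n}$. Indeed, an increment over a length $u\leq1/n$ is at most $nu$ times the largest increment between consecutive nodes, and $nu\rho(1/n)\leq C\rho(u)$. A longer interval splits into an interval between nodes and two pieces of length at most $1/n$.

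We need three more elementary facts.

\begin{Lemma}\label{lem:reg}
Assume \eqref{eq:T} for a given $k$. Fix $\eps>0$ and let $Y_{k,n}:=H_k/(\eps\theta_k(n))$. Then $n^k\E[Y_{k,n}^2\ind\ens{Y_{k,n}>1}]\to0$. If $p(k/2-\alpha)>k$, then also $n^k\E[Y_{k,n}^p\ind\ens{Y_{k,n}\leq1}]\to0$.
\end{Lemma}

\begin{proof}
The function $\psi(t):=t^k\PP\ens{H_k>\eps\theta_k(t)}$ is bounded on $[1,\infty)$ and tends to $0$. Cutting at the levels $\eps\theta_k(2^ln)$ and using \eqref{eq:potter}, we bound the first quantity by
\[
\sum_{l\geq0}2^{-lk}\frac{\theta_k(2^{l+1}n)^2}{\theta_k(n)^2}\psi(2^ln)\leq C\sum_{l\geq0}2^{-l\alpha}\psi(2^ln)\to0.
\]
For the second, choose $a$ with $k/p<a<k/2-\alpha$. Potter's bounds give $\theta_k(t)/\theta_k(n)\leq C_a(t/n)^a$ for $1\leq t\leq n$. Cutting at the levels $\eps\theta_k(2^{-l}n)$, we bound the second quantity by a constant times
\[
n^{k-ap}+\sum_{1\leq l\leq\log_2n}2^{l(k-ap)}\psi(2^{-l}n),
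\]
which tends to $0$ by dominated convergence.
\end{proof}

For $k\geq2$ the exponent $p=5$ is admissible. Hence $(\mathrm T_2),\dots,(\mathrm T_r)$ imply that, for every $\eps>0$,
\begin{equation}\label{eq:L}
L_n(\eps):=\sum_{k=2}^rn^k\,\E\min\ens{Y_{k,n}^2,Y_{k,n}^5}\to0.
\end{equation}
Lemma~\ref{lem:reg} also proves the last sentence of the theorem. If $\alpha<1/2$, take $\eps=1$ and $p=2/(1/2-\alpha)$. By \eqref{eq:hyper},
\[
\frac{\gamma_n}{\theta(n)}\leq C\pr{n\E[Y_{1,n}^p\ind\ens{Y_{1,n}\leq1}]}^{1/p}+C\pr{n\E[Y_{1,n}^2\ind\ens{Y_{1,n}>1}]}^{1/2}\to0.
\]
If $r=1$, then $\gamma_n/\theta(n)\leq\eps+\eps n\E[Y_{1,n}^2\ind\ens{Y_{1,n}>1}]$ for every $\eps>0$.

\begin{Lemma}\label{lem:bc}
Let $E_k\in\Fca_k$, where $k$ runs over a finite interval. Put $E:=\bigcup_kE_k$ and $\Sigma:=\sum_k\PP(E_k\mid\Fca_{k-1})$. For all $u>0$,
\[
\PP(E)\leq u+\PP\ens{\Sigma>u},\qquad\PP\ens{\Sigma>u}\leq(1+1/u)\PP(E).
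\]
\end{Lemma}

\begin{proof}
The partial sums $\Sigma_k$ of $\Sigma$ are predictable, so $\sum_k\PP(E_k\cap\ens{\Sigma_k\leq u})\leq u$. This gives the first bound. The sum $\Sigma$ stopped at the first $k$ for which $E_k$ occurs has mean $\PP(E)$, and it equals $\Sigma$ outside $E$. Markov's inequality gives the second bound.
\end{proof}

\begin{Lemma}\label{lem:gauss}
For kernels $f_1,\dots,f_N\in L^2(\mu^s)$ and $m\geq\max\ens{s,1}$,
\[
c\,m^{s/2}\,\E\max_j\abs{J_s(f_j)}\leq\E\max_j\abs{\Gamma_m(f_j)}\leq C\,m^{s/2}\,\E\max_j\abs{J_s(f_j)}.
\]
\end{Lemma}

\begin{proof}
This is a standard decoupling argument (see \cite{dG}). Let $s\geq1$. For an isonormal process $V$ on $L^2(\mu)$, let $J_s^V$ be the associated multiple integral. It satisfies $J_s^V(g^{\otimes s})=\He_s(V(g))$ when $\norm g_2=1$, where $\He_s$ is the monic Hermite polynomial. The vector $(J_s^V(f_j))_j$ has the law of $(J_s(f_j))_j$. The two identities below are immediate for $f=g^{\otimes s}$, and extend to all kernels by linearity and density.

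With $V=m^{-1/2}\sum_{i\leq m}W_i$, we have $\E[\Gamma_m(f)\mid V]=\binom msm^{-s/2}J_s^V(f)$. The lower bound follows by Jensen's inequality.

With independent signs $\zeta_l$ and $V=s^{-1/2}\sum_{l\leq s}\zeta_lW_l$, we have
\[
\E_\zeta[\zeta_1\cdots\zeta_sJ_s^V(f)]=s!\,s^{-s/2}W_{(1,\dots,s)}(f).
\]
Hence $\E\max_j\abs{W_{(1,\dots,s)}(f_j)}\leq C\,\E\max_j\abs{J_s(f_j)}$. Now put each $i\leq m$, independently and uniformly, into one of $s$ classes $B_1,\dots,B_s$. The average of $\sum_{i\in B_1\times\dots\times B_s}W_i(f)$ over the partition is $s!\,s^{-s}\Gamma_m(f)$. For a fixed partition, this sum is distributed as $\prod_l\abs{B_l}^{1/2}W_{(1,\dots,s)}(f)$, jointly in $f$. The upper bound follows.
\end{proof}

\subsubsection{Decoupling the jumps}

We derive (iii) from the following consequence of (ii):
\begin{equation}\label{eq:J}
\max_{n/(3r)\leq k\leq n}\abs{\xi_k}/\theta(n)\to0\quad\text{in probability.}
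\end{equation}
Fix $\eps>0$, and let
\[
q_k:=\mu\ens{\abs{D_k}>\eps\theta(n)},\qquad P_k:=\PP\ens{\max_{j\leq n}\abs{D_k(X_j')}>\eps\theta(n)}.
\]
Then $P_k\leq\E\min\ens{1,nq_k}$. By \eqref{eq:J} and Lemma~\ref{lem:bc},
\[
\frac1n\sum_{n/(3r)\leq k<n}P_k\leq\E\min\Big\{1,\sum_{n/(3r)\leq k<n}q_k\Big\}\to0.
\]
By averaging over $m$, we can choose integers $m=m_n\in[n/(3r),n/(2r)]$ such that
\begin{equation}\label{eq:goodm}
P_m+P_{2m}+\dots+P_{rm}\to0.
\end{equation}

Let $X^{(1)},\dots,X^{(r)}$ be independent copies of the data. For a multi-index $i$, write $\mathbf X_i:=(X^{(1)}_{i_1},\dots,X^{(r)}_{i_r})$. Define
\[
V_N:=\max_{i_r\leq N}\sum_{i_1,\dots,i_s\leq N}h(\mathbf X_i)^2.
\]
We claim that
\begin{equation}\label{eq:V}
V_N/\theta_r(N)^2\to0\quad\text{in probability.}
\end{equation}

Let $B_1,\dots,B_s$ be disjoint sets of $m$ indices. For a kernel $f$ of order $s$ and a finite set $B$, let $U_B(f)$ be the $U$-statistic based on $(X_i)_{i\in B}$. By inclusion and exclusion,
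\[
\sum_{i\in B_1\times\dots\times B_s}f(X_{i_1},\dots,X_{i_s})=\sum_{I\subset\ens{1,\dots,s}}(-1)^{s-\abs I}U_{\bigcup_{l\in I}B_l}(f).
\]
We apply this to $f=h(X_j',\cdot)$. Since $\theta_r(n)=n^{s/2}\theta(n)$, \eqref{eq:goodm} gives
\begin{equation}\label{eq:dec}
\PP\Big\{\max_{i_r\leq n}\Big|\sum_{i_1,\dots,i_s\leq m}h(\mathbf X_i)\Big|>C\eps\theta_r(n)\Big\}\to0.
\end{equation}

Montgomery-Smith \cite{MS} proved that, for i.i.d. random vectors $Y_i$ in a normed space and $m'\leq m$,
\[
\PP\Big\{\Big\|\sum_{i\leq m'}Y_i\Big\|>C_0t\Big\}\leq C_0\,\PP\Big\{\Big\|\sum_{i\leq m}Y_i\Big\|>t\Big\},\qquad t>0,
\]
with a universal $C_0$. A sum $\sum_{i\leq m}\pm Y_i$ is a difference of two subsums, so it obeys the same bound with $2C_0$. We use this in $\ell^\infty_n$, conditionally, for each of the samples $X^{(1)},\dots,X^{(s)}$ in turn. It follows that \eqref{eq:dec} remains true, with a larger $C$, when $h(\mathbf X_i)$ is multiplied by $\zeta^{(1)}_{i_1}\cdots\zeta^{(s)}_{i_s}$, where the $\zeta^{(l)}_i$ are independent signs.

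Given the samples, choose $i_r\leq n$ which maximizes $v:=\sum_{i_1,\dots,i_s\leq m}h(\mathbf X_i)^2$. The corresponding sum with signs has second moment $v$ and fourth moment at most $3^sv^2$. By the Paley--Zygmund inequality, its square is at least $v/2$ with probability at least $3^{-s}/4$. Therefore $\PP\ens{V_{m_n}>C\eps^2\theta_r(n)^2}\to0$. For $n=3rN$ we have $V_N\leq V_{m_n}$ and $\theta_r(n)\leq C\theta_r(N)$. As $\eps$ is arbitrary, this proves \eqref{eq:V}.

\subsubsection{Necessity of the tail conditions}

The truncation sets and the second moment argument in this step are those of Lata{\l}a and Zinn \cite{LZ}. We apply them to hyperplane sums instead of full sums.

Let $g\colon S^l\to[0,\infty)$ satisfy $N^{\abs I}\E_Ig\leq t$ everywhere, for each proper subset $I$ of $\ens{1,\dots,l}$, including $I=\emptyset$. Let $\Sigma:=\sum_{i_1,\dots,i_l\leq N}g(X^{(1)}_{i_1},\dots,X^{(l)}_{i_l})$. Sorting pairs of multi-indices by the set $I$ of coordinates in which they differ, we get $\E\Sigma^2\leq(\E\Sigma)^2+2^lt\,\E\Sigma$. Hence
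\begin{equation}\label{eq:second}
\PP\ens{\Sigma>\tfrac12\E\Sigma}\geq c\min\ens{1,\E\Sigma/t}.
\end{equation}

Given $N$ and $t>0$, define symmetric subsets of $S^r$ by $E_0:=\ens{h^2\leq t}$ and
\[
E_l:=\ens{x\in E_{l-1}:N^l\,\E_I(h^2\ind_{E_{l-1}})(x)\leq t\text{ whenever }\abs I=l},\qquad1\leq l\leq s.
\]
If the inequality in this definition fails at $x$ for some $I$, then it fails at every point which agrees with $x$ outside $I$. Consequently
\begin{equation}\label{eq:small}
N^{\abs I}\,\E_I(h^2\ind_{E_l})\leq t\quad\text{everywhere, for }\abs I\leq l.
\end{equation}

We show that
\begin{equation}\label{eq:exit}
\PP\ens{\mathbf X_i\notin E_s\text{ for some }i\in\ens{1,\dots,N}^r}\leq C\,\PP\ens{V_N>t/2}.
\end{equation}
If some $\mathbf X_i\notin E_0$, then $V_N>t$. If some $\mathbf X_i\in E_{l-1}\setminus E_l$, then one of the events
\[
O_I:=\Big\{\max_iN^l\,\E_I(h^2\ind_{E_{l-1}})(\mathbf X_i)>t\Big\},\qquad\abs I=l,
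\]
occurs. By symmetry they all have the same probability, so let $I=\ens{1,\dots,l}$. Then $O_I$ depends only on $X^{(l+1)},\dots,X^{(r)}$. Condition on these samples and, on $O_I$, fix $i_{l+1},\dots,i_r$ attaining the maximum. By \eqref{eq:small}, inequality \eqref{eq:second} applies to the corresponding section $g$ of $h^2\ind_{E_{l-1}}$. Here $\E\Sigma>t$ and $\Sigma\leq V_N$. Thus $\PP\ens{V_N>t/2}\geq c\,\PP(O_I)$, and \eqref{eq:exit} follows.

Fix $\eps>0$. Let $E^a$ be the set $E_s$ for $N=2^a$ and $t=t_a:=\eps^2\theta_r(2^a)^2$, and let $u_a$ be the corresponding left-hand side of \eqref{eq:exit}. By \eqref{eq:V}, $u_a\to0$. Apply \eqref{eq:second} to $g_a:=h^2\ind_{E^{a+1}\setminus E^a}$, with $l=r$, $N=2^a$ and $t=t_{a+1}$. This is allowed by \eqref{eq:small}. If $\Sigma>0$, then some $\mathbf X_i$ lies outside $E^a$. So
\[
c\min\ens{1,2^{ar}\E g_a/t_{a+1}}\leq u_a,\qquad\text{whence}\qquad\E g_a=o\pr{\rho(2^{-a})^2}.
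\]
Since $\mu^r(E^a)\geq1-u_a\to1$, almost every point outside $E^a$ belongs to $E^{b+1}\setminus E^b$ for some $b\geq a$. By \eqref{eq:potter},
\[
\E\big[h^2\ind_{S^r\setminus E^a}\big]\leq\sum_{b\geq a}\E g_b=o\pr{\rho(2^{-a})^2}.
\]

Now let $1\leq k\leq r$ and $I=\ens{k+1,\dots,r}$. By \eqref{eq:small},
\[
H_k^2\leq\eps^2\theta_k(2^a)^2+\E_I(h^2\ind_{S^r\setminus E^a}).
\]
Markov's inequality gives
\[
2^{ak}\,\PP\ens{H_k^2>2\eps^2\theta_k(2^a)^2}\leq\frac{\E[h^2\ind_{S^r\setminus E^a}]}{\eps^2\rho(2^{-a})^2}\to0.
\]
As $\eps$ is arbitrary and $\theta_k(n)\geq c\theta_k(2^a)$ for $2^a\leq n<2^{a+1}$, condition \eqref{eq:T} follows.

\subsubsection{Necessity of the Gaussian condition}

Fix $\eps>0$ and let $m=m_n$ be as in \eqref{eq:goodm}. Conditionally on $X'$, we apply Proposition~\ref{prop:comp} with $p=5$ and sample size $m$ to
\[
f_j:=\frac{h(X_j',\cdot)}{\eps n^{s/2}\theta(n)},\qquad j\leq n.
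\]
Since $m\leq n$, we have $[f_j]_k\leq H_{k+1}(X_j',\cdot)/(\eps\theta_{k+1}(n))$. Thus $A\to0$ in probability by $(\mathrm T_1)$, and $\E\eta\leq L_n(\eps)\to0$ by \eqref{eq:L}. Moreover $\PP\ens{\max_j\abs{U_m(f_j)}>1}=P_m\to0$. The reverse form of \eqref{eq:comp} gives
\[
\PP\Big\{\max_{j\leq n}\abs{\Gamma_m(f_j)}>4\Bigm|X'\Big\}\to0\quad\text{in probability.}
\]
By \eqref{eq:hyper}, $\E_W\max_j\abs{\Gamma_m(f_j)}\leq8$ with probability tending to $1$. Since $m\geq n/(3r)$ and $\eps$ is arbitrary, Lemma~\ref{lem:gauss} yields
\begin{equation}\label{eq:Gprob}
\E_W\max_{j\leq n}\abs{G(X_j')}/\theta(n)\to0\quad\text{in probability.}
\end{equation}

We pass to expectations by the self-bounding argument of \cite[Chapter 3]{BLM}. Let
\[
\Phi:=\theta(n)^{-1}\,\E_W\max_{j\leq n}\abs{G(X_j')}\ind\ens{H_1(X_j')\leq\theta(n)},
\]
and let $\Phi_j$ be the same quantity with the index $j$ left out. Then $0\leq\Phi-\Phi_j\leq\sqrt{s!}$. Also $\sum_j(\Phi-\Phi_j)\leq\Phi$, because there is at most one index whose removal lowers a maximum. The Efron--Stein inequality gives $\operatorname{Var}\Phi\leq\sum_j\E(\Phi-\Phi_j)^2\leq\sqrt{s!}\,\E\Phi$. Hence
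\[
\PP\ens{\Phi\geq\tfrac12\E\Phi}\geq\frac{\E\Phi}{4(\E\Phi+\sqrt{s!})}.
\]
By \eqref{eq:Gprob}, $\Phi\to0$ in probability, and therefore $\E\Phi\to0$. Finally, Lemma~\ref{lem:reg} with $\eps=1$ gives
\[
\gamma_n/\theta(n)\leq\E\Phi+\sqrt{s!}\,n\,\E[Y_{1,n}\ind\ens{Y_{1,n}>1}]\to0.
\]
We have shown that \eqref{eq:J} implies (iii).

\subsubsection{Conditional tails of the increments}

From now on we assume (iii). Let $M:=\lfloor\sqrt n\rfloor$ and
\[
\tau:=\frac{\theta(n^{7/8})}{\sqrt{\ln(en)}},\qquad t_j:=\begin{cases}\tau\sqrt{\ln(ej)}&\text{if }1\leq j\leq M,\\ \theta(n)&\text{if }M<j\leq n.\end{cases}
\]

\begin{Lemma}\label{lem:tails}
Let $D^*:=\max_{0\leq k\leq n}\abs{D_k}$. For each $\eps>0$, $\sum_{j\leq n}\mu\ens{D^*>\eps t_j}\to0$ in probability.
\end{Lemma}

\begin{proof}
We first show that $\kappa_n:=\E_W\max_{j\leq n}\abs{G(X_j')}/t_j$ tends to $0$ in $L^1$. The indices $j>M$ contribute at most $\gamma_n/\theta(n)\to0$.

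For the other indices, pick $\beta_1\in(1/2,\beta_0)$, with $\beta_0$ as in Definition~\ref{def:R}, and put $L:=\ln(eM)$. The function $\theta(t)/(\ln(et))^{\beta_1}$ is eventually non-decreasing and tends to infinity. So \eqref{eq:G} implies
\[
\max_{m\leq M}\frac{\gamma_m}{(\ln(em))^{\beta_1}}=o\pr{\frac{\theta(M)}{L^{\beta_1}}}.
\]
Group the indices $j\leq M$ according to $2^{-l-1}L<\ln(ej)\leq2^{-l}L$, $l\geq0$. This gives
\[
\E\max_{j\leq M}\frac{\abs{G(X_j')}}{t_j}\leq\frac{o(\theta(M))}{\tau\sqrt L}\sum_{l\geq0}2^{(l+1)/2-l\beta_1}.
\]
The right-hand side tends to $0$, because $\tau\sqrt L\geq c\theta(M)$ for large $n$.

Next fix $\eps>0$. Conditionally on $X'$, apply \eqref{eq:compE} with $p=5$ to $f_j:=h(X_j',\cdot)/(\eps n^{s/2}t_j)$, $j\leq n$. By \eqref{eq:hyper} and Lemma~\ref{lem:gauss}, both $A$ and $\E_W\max_j\abs{\Gamma_n(f_j)}$ are at most $C\kappa_n/\eps$. Since $\rho$ is non-decreasing, $\theta(n)\leq n^{1/16}\theta(n^{7/8})$. Therefore
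\[
\E\eta\leq\frac{L_n(\eps)}n\sum_{j\leq n}\max\ens{1,\frac{\theta(n)}{t_j}}^5\leq L_n(\eps)\pr{1+n^{-1/2+5/16}(\ln(en))^{5/2}}\to0.
\]
It follows that $\E[\max_j\abs{D_n(X_j')}/t_j\mid X']\leq5\eps$ with probability tending to $1$. As $\eps$ is arbitrary, this conditional expectation tends to $0$ in probability.

Given $X'$, the vector $(D_k(X_j')/t_j)_{j\leq n}$ is a martingale in $k$. By Doob's inequality, $\max_jD^*(X_j')/t_j\to0$ in probability. The lemma now follows from
\[
\PP\Big\{\max_{j\leq n}D^*(X_j')/t_j>\eps\Bigm|\Fca_n\Big\}\geq1-\exp\Big(-\sum_{j\leq n}\mu\ens{D^*>\eps t_j}\Big).\qedhere
\]
\end{proof}

Fix $\eps>0$ and $R>0$. Let $B_k\in\Fca_{k-1}$ be the event on which
\[
\norm{D_{k-1}}_{L^2(\mu)}^2\leq R\qquad\text{and}\qquad\mu\ens{\abs{D_{k-1}}>\eps t_m}\leq1/m\quad\text{for all }m\leq M.
\]
Let $\Omega_n:=\bigcap_{k\leq n}\pr{B_k\cap\ens{\abs{\xi_k}\leq\eps\theta(n)}}$. Then
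\begin{equation}\label{eq:Omega}
\limsup_{n\to\infty}\PP(\Omega_n^c)\leq\E h^2/R.
\end{equation}
Indeed, Doob's inequality gives $\PP\{\max_k\norm{D_k}_{L^2(\mu)}^2>R\}\leq\E h^2/R$. For $m\leq M$, the quantity $m\,\mu\ens{D^*>\eps t_m}$ is at most the sum in Lemma~\ref{lem:tails}, since $t_1\leq\dots\leq t_M$. Lastly, the terms $j>M$ of that sum show that $n\,\mu\ens{D^*>\eps\theta(n)}\to0$ in probability. By Lemma~\ref{lem:bc}, $\PP\ens{\max_k\abs{\xi_k}>\eps\theta(n)}\to0$.

\subsubsection{Tightness}

We show that, on $\Omega_n$ and outside an event of small probability,
\begin{equation}\label{eq:goal}
\Big|\sum_{a<k\leq b}\xi_k\Big|\leq C\eps\sqrt n\,\rho\pr{\frac{b-a}n}\qquad\text{whenever }0<b-a\leq\delta n.
\end{equation}
Note that $\sqrt n\,\rho(\ell/n)=\sqrt\ell\,\theta(n/\ell)$.

\emph{Short intervals: $\ell:=b-a\leq n^{1/8}$.} Call $k$ large if $B_k$ occurs and $\abs{\xi_k}>\eps t_M$. Given $\Fca_{k-1}$, this has probability at most $1/M$. The probability that some short interval contains three large indices is thus at most $n^{5/4}M^{-3}\to0$. Outside this event, on $\Omega_n$, the large indices of a short interval contribute at most $2\eps\theta(n)\leq2\eps\sqrt n\,\rho(\ell/n)$.

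It remains to sum $e_k:=\xi_k\ind\ens{\abs{\xi_k}\leq\eps t_M}\ind_{B_k}$. Since $\E[\xi_k\mid\Fca_{k-1}]=0$, the Cauchy--Schwarz inequality gives $\abs{\E[e_k\mid\Fca_{k-1}]}\leq\sqrt{R/M}$. Over a short interval, these conditional means add up to at most $n^{1/8}\sqrt{R/M}\to0$. Furthermore,
\[
\PP\ens{\abs{e_k}>\eps\tau y\mid\Fca_{k-1}}\leq2e^{1-y^2},\qquad y\geq0.
\]
For $1\leq y^2<\ln(eM)$, this follows from the definition of $B_k$ with $m=\lfloor e^{y^2-1}\rfloor$. For the other values of $y$ it is trivial.

Hence $\bar e_k:=e_k-\E[e_k\mid\Fca_{k-1}]$ satisfies $\E[\exp(\lambda\bar e_k)\mid\Fca_{k-1}]\leq\exp(C\lambda^2\eps^2\tau^2)$ for all $\lambda\in\R$. We apply Chernoff's bound and sum over at most $n^2$ intervals. With probability at least $1-2/n$, every short interval satisfies
\[
\Big|\sum_{a<k\leq b}\bar e_k\Big|\leq C\eps\tau\sqrt{\ell\ln(en)}=C\eps\sqrt\ell\,\theta(n^{7/8}).
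\]
For large $n$ we have $\theta(n^{7/8})\leq\theta(n/\ell)$. This proves \eqref{eq:goal} for short intervals, outside an event whose probability tends to $0$.

\emph{Long intervals: $n^{1/8}<b-a\leq\delta n$, where $\delta\leq1/2$.} Put $\xi_k:=0$ for $k>n$. Let now $\ell$ be the power of $2$ with $\ell/2<b-a\leq\ell$. Then $(a,b]\subset(u\ell,(u+2)\ell]$ for some integer $0\leq u<n/\ell$. So the sum in \eqref{eq:goal} is at most $2T_{\ell,u}$ in absolute value, where
\[
T_{\ell,u}:=\max_{m\leq2\ell}\Big|\sum_{u\ell<k\leq u\ell+m}\xi_k\Big|.
\]
We use Freedman's inequality \cite{Fr} in the following form. The probability that a martingale starting at $0$ leaves $[-x,x]$, while its differences are bounded by $y$ and its conditional variances sum to at most $v$, does not exceed $2\exp(-x^2/(2v+2xy))$. This form is obtained from the supermartingale differences $\pm\xi_k\ind\ens{\pm\xi_k\leq y}$. With $v=2\ell R$ and $y=\eps\theta(n)$, we get
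\[
\PP\pr{\Omega_n\cap\ens{T_{\ell,u}>\eps\sqrt n\,\rho(\ell/n)}}\leq2\exp\pr{-\frac{\eps^2\theta(n/\ell)^2}{8R}}+2\exp\pr{-\frac{\rho(\ell/n)}{4\rho(1/n)}}.
\]
By \eqref{eq:potter}, the second term is at most $2\exp(-cn^{\alpha/16})$, and its sum over $u$ and $\ell$ tends to $0$. Since $\theta(t)^2/\ln t\to\infty$ and $n/\ell\geq1/(2\delta)$, the first term is at most $2(\ell/n)^2$ once $\delta$ is small enough in terms of $\eps$ and $R$. There are at most $2n/\ell$ values of $u$, so its sum over $u$ and over the powers of two $\ell\leq2\delta n$ is at most $16\delta$. As $\rho(\ell/n)\leq C\rho((b-a)/n)$, this proves \eqref{eq:goal} for long intervals, outside an event of probability at most $16\delta+o(1)$.

Combining the two cases with \eqref{eq:polygon} and \eqref{eq:Omega}, we obtain for small $\delta$
\[
\limsup_{n\to\infty}\PP\ens{\omega_\rho(\sigma_n,\delta)>C\eps}\leq16\delta+\E h^2/R,
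\]
where $C$ does not depend on $\eps$, $R$ or $\delta$. Letting $\delta\to0$ and then $R\to\infty$ gives \eqref{eq:tight}. Together with the convergence of the finite dimensional distributions \cite{MT}, this shows that (iii) implies (i).\qed

\subsection{Proof of Theorem~\ref{thm:general}}

Hoeffding's decomposition reads
\[
U_k(h)-\E U_k(h)=\sum_{l=d}^r\binom{k-l}{r-l}U_k(h_l),
\]
where all terms vanish for $k<r$. By Doob's inequality, $\max_{k\leq n}\abs{U_k(h_l)}=O_\PP(n^{l/2})$. Let $\tilde\sigma_n$ be the process \eqref{eq:sigma} associated with $h_d$, and let $\phi(t):=t^{r-d}/(r-d)!$. Since $n^{d-r}\binom{k-d}{r-d}=\phi(k/n)+O(1/n)$ uniformly in $d\leq k\leq n$,
\[
\max_{k\leq n}\abs{\sigma_n(k/n)-\phi(k/n)\tilde\sigma_n(k/n)}=O_\PP(n^{-1/2}).
\]
In particular, the finite dimensional distributions of $\sigma_n$ converge to those of $Z_h$. Also, uniformly in $0\leq a<b\leq n$,
\begin{equation}\label{eq:reduce}
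\sigma_n\pr{\frac bn}-\sigma_n\pr{\frac an}=\phi\pr{\frac bn}\pr{\tilde\sigma_n\pr{\frac bn}-\tilde\sigma_n\pr{\frac an}}+\pr{\frac{b-a}n+\frac1{\sqrt n}}O_\PP(1).
\end{equation}
Recall that $u/\rho(u)\to0$ as $u\to0$ and that $n^{-1/2}/\rho(1/n)=1/\theta(n)\to0$.

If $h_d$ satisfies (iii), then $\tilde\sigma_n$ satisfies \eqref{eq:tight}. By \eqref{eq:polygon} and \eqref{eq:reduce}, so does $\sigma_n$, and (i) holds. As before, (i) implies (ii). Finally, assume (ii). The function $\phi$ is bounded below on $[1/(3d),1]$, so \eqref{eq:reduce} with $b=a+1$ shows that $h_d$ satisfies \eqref{eq:J}, with $d$ in place of $r$. We have seen that this implies (iii) for $h_d$.\qed

\subsection{Proof of the results of Subsection~\ref{subsec:app}}

For a degenerate kernel of order $d$ and $q=\ln n\geq2$, inequality \eqref{eq:hyper} gives
\begin{equation}\label{eq:gammabound}
\gamma_n\leq n^{1/q}\norm{G(X_1)}_q\leq C(\ln n)^{(d-1)/2}\norm{H_1}_q.
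\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Put $\kappa:=\beta-(d-1)/2$ and $Q(u):=\inf\ens{t\geq0:\PP\ens{Y>t}\leq u}$. For $\kappa>0$, the moment condition in (b) is equivalent to $Q(u)=o((\ln(1/u))^\kappa)$ as $u\to0$. It implies that $\norm Y_q=o(q^\kappa)$ as $q\to\infty$.

Assume (b), and let $h$ be as in (a). The functions $H_k$ associated with $h_d$ satisfy $\norm{H_k}_q\leq\norm{h_d}_q\leq2^d\norm Y_q$ for $q\geq2$. Since $\theta(n)\sim(\ln n)^\beta$, \eqref{eq:gammabound} gives \eqref{eq:G}. With $q=\ln n$, Markov's inequality gives
\[
n\,\PP\ens{H_1>\eps\theta(n)}\leq\pr{\frac{e\norm{H_1}_q}{\eps\theta(n)}}^q\to0.
\]
For $k\geq2$,
\[
n^k\,\PP\ens{H_k>\eps\theta_k(n)}\leq\frac{n^{2-k}\,\E H_k^4}{\eps^4\theta(n)^4}\to0.
\]
So (a) follows from Theorem~\ref{thm:general}.

For the converse, let $S:=(0,1)\times\ens{-1,1}^{\ens{0,1,2,\dots}}$, with the product of the uniform laws, and write $x=(u,\zeta)$. Define
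\[
g(u):=\begin{cases}Q(du)&\text{if }u<1/d,\\0&\text{otherwise,}\end{cases}\qquad\psi_l(x):=\zeta(l)\ind\ens{u\geq1/d}\quad(l\geq1),
\]
and
\[
h(x_1,\dots,x_d):=\sum_{a=1}^d\zeta_a(0)\,g(u_a)\prod_{b\neq a}\psi_{\lfloor1/u_a\rfloor}(x_b).
\]
This function is symmetric and non-zero. It is degenerate, because each term is odd in every $\zeta_b$. At most one term is non-zero at any point, so
\[
\PP\ens{\abs h>t}\leq d\,\PP\ens{g>t}=\PP\ens{Y>t}.
\]

The $\psi_l$ are orthogonal, with $\norm{\psi_l}_2^2=1-1/d$. For $u<1/d$, we have $h(x,\cdot)=\zeta(0)g(u)\psi_{\lfloor1/u\rfloor}^{\otimes(d-1)}$. Hence, for such $x$,
\[
\abs{G(x)}=(1-1/d)^{(d-1)/2}\,Q(du)\abs{\He_{d-1}(N_{\lfloor1/u\rfloor})},
\]
where $N_1,N_2,\dots$ are independent standard Gaussian variables.

Let $m>d$. The label $\lfloor1/u\rfloor$ takes each value $l\in[m,2m)$ with probability at least $1/(4m^2)$. All these labels therefore occur among $m^3$ observations with probability at least $1-me^{-m/4}$. For such labels $Q(du)\geq Q(d/m)$. Thus, for large $m$,
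\[
\gamma_{m^3}\geq c\,Q(d/m)\,\E\max_{m\leq l<2m}\abs{\He_{d-1}(N_l)}\geq c\,Q(d/m)(\ln m)^{(d-1)/2}.
\]
If the invariance principle holds for this kernel, then \eqref{eq:G} holds by Theorem~\ref{thm:main}, and so $Q(d/m)=o((\ln m)^\kappa)$. Since $Q$ is non-increasing and positive near $0$, this forces $\kappa>0$ and $Q(u)=o((\ln(1/u))^\kappa)$. This is (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Since $H_1$ is bounded, $h$ is square integrable and $(\mathrm T_1)$ holds. By \eqref{eq:gammabound}, $\gamma_n=O(\sqrt{\ln n})=o(\theta(n))$, which is \eqref{eq:G}. The first assertion follows from Theorem~\ref{thm:main}. If $\PP\ens{\abs h>t}=O(t^{-4})$, then $n^2\PP\ens{\abs h>\eps\sqrt n\,\theta(n)}=O(\theta(n)^{-4})\to0$, which is $(\mathrm T_2)$.
\end{proof}

\end{document}
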